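\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newenvironment{example}{\bigskip\noindent\textbf{Example.}}{\qed\medskip}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Numerical Planning under Drift:\\ Approximate Decidability and Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical planning under drift is planning with non-negative real variables that are tested for zero and changed by known bounded amounts, where every positive variable may also move by up to $\eta$ at each step. Without drift, plan existence is undecidable. Qualitative numerical planning regains decidability by dropping the amounts, and we show that making them merely imprecise, within any fixed ratio, is not enough. We then show that the amounts can be kept if policies must tolerate drift. There is an algorithm that, given a problem and rationals $0\le\eta<\eta'$, either returns a memoryless policy that solves it with drift $\eta$ or establishes that none solves it with drift $\eta'$. The values of the variables and the horizon are unbounded. In addition, a policy that tolerates drift $\eta'$ reaches the goal, under any smaller drift, in time linear in the initial values. Both results follow from a rescaling theorem for the runs of counter systems. The same theorem implies that a counter machine can retain only boundedly many messages, and cannot be universal, under adversarial faults that hit any $j$ given steps with probability at most $\epsilon^j$. For this fault model, this answers a question of \c{C}apuni and G\'acs.
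\end{abstract}

\section{Introduction}

Numerical planning problems are classical problems with additional variables that range over numbers. Two such variables, changed by one unit and compared with zero, suffice to simulate a Turing machine, so plan existence is undecidable (Minsky, 1967; Helmert, 2002). Qualitative numerical problems (QNPs) avoid this by recording only whether a variable goes up or down (Srivastava et al., 2011). Bonet and Geffner (2020) proved that QNPs and fully observable non-deterministic problems reduce to each other in polynomial time, which makes QNP planning EXP-complete. They attribute its decidability to the inability of the variables to keep counts.

The price is that the amounts are lost. In a QNP, a loop that removes eight units from a variable and puts five back need not terminate. One would like a model that keeps the amounts and still cannot count, and it is natural to look for it by adding noise. There are two difficulties. First, the usual argument that noise brings decidability covers the state space with a finite grid, while general plans must work for arbitrarily large values. Second, the most obvious kind of noise does not help. We prove that variables can still count when every increment and decrement is distorted adversarially by a factor of up to $K$, for any fixed $K$ (Theorem~\ref{thm:imprecise}).

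In this work we show that a different perturbation does help, however small it is. Under \emph{drift} $\eta$, each positive variable may move by up to $\eta$ per step, whether or not the action mentions it. We consider problems with zero tests and bounded effects, which may be exact, and memoryless policies over the boolean states, as in QNPs. There are three results.
\begin{enumerate}[1.]
\item \emph{Linear time.} If $\eta<\eta'$, a policy that terminates with drift $\eta'$ terminates with drift $\eta$ in time linear in the initial values, with a computable constant (Theorem~\ref{thm:linear}).
\item \emph{Approximate decidability.} For rationals $\eta<\eta'$, one can either compute a policy that solves a problem with drift $\eta$, for all its initial values, or conclude that no policy solves it with drift $\eta'$ (Theorem~\ref{thm:decide}).
\item \emph{Bounded memory.} \c{C}apuni and G\'acs (2021) built a Turing machine that computes reliably under faults of constant probability, and asked how to state and prove the limits of counter machines under such faults. We prove that a counter machine retains boundedly many messages and is not universal (Theorem~\ref{thm:faults}). The faults have adversarial effects, and any $j$ given steps are all faulty with probability at most $\epsilon^j$. The result does not cover machines that are only required to resist independent faults.
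\end{enumerate}
All three come from Theorem~\ref{thm:rescale}. It implies that, with an arbitrarily small extra drift, a run that is long compared with its end values can be shrunk or stretched to about any other such length.

The paper is organized as follows. We define the model and show that imprecise amounts can count. We then introduce counter systems and scale graphs, and prove the rescaling theorem. The three results are derived next, and we close with related work and open questions.

\section{Numerical Problems with Drift}

The model follows the QNPs of Bonet and Geffner (2020), with amounts attached to the effects.

\subsection{Syntax}

\begin{definition}
A \emph{numerical problem} $P=\tup{F,V,I,O,G}$ has propositional variables $F$, non-negative real variables $V$, an initial situation $I$, actions $O$, and a goal $G$. Preconditions, $I$ and $G$ are sets of literals $p$, $\neg p$, $X=0$ and $X>0$, for $p\in F$ and $X\in V$. An action $a$ has deterministic propositional effects and, for each $X\in V$, a non-empty closed interval $D(a,X)$ of possible changes, with rational endpoints.
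\end{definition}

Exact effects are one-point intervals, and $D(a,X)=\{0\}$ when $a$ does not mention $X$. A QNP specifies only the sign of each change, with no bound on its size.

\subsection{Semantics and Solutions}

A state $s$ gives values to all the variables, and $\norm{s}$ is its largest numerical value. Its \emph{boolean state} $\bar s$ consists of the truth values of the atoms $p$ and $X=0$. We assume that $I$ determines a boolean state. All the states with that boolean state are initial, so a literal $X>0$ in $I$ allows any positive value.

\begin{definition}[Drift]
Let $a$ be applicable in $s$. The state $s'$ is a successor \emph{with drift} $\eta\ge0$ if its propositional part results from the effects of $a$ and, for each $X\in V$,
\[
s'[X]=\max(0,\;s[X]+v+e)\qquad\text{for some $v\in D(a,X)$ and $|e|\le\eta$,}
\]
where $e=0$ if $s[X]=0$ and $v\le0$.
\end{definition}

Thus a variable that is zero and is not increased stays at zero. A \emph{policy} $\pi$ is a partial map from boolean states to actions. A \emph{$\pi$-trajectory} is a sequence of states in which every state that is not the last is a non-goal state and is followed by a successor under the action selected by $\pi$. A \emph{dead end} is a non-goal state where $\pi$ selects no applicable action.

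\begin{definition}[Solution]
The policy $\pi$ \emph{solves $P$ with drift $\eta$} if no $\pi$-trajectory with drift $\eta$ from an initial state is infinite or reaches a dead end.
\end{definition}

\begin{example}
Let $V=\{X,Y\}$, $I=\{X>0,Y>0\}$ and $G=\{X=0\}$. Action $a$ requires $X>0$ and $Y=0$, subtracts $8$ from $X$, and adds $5$ to $Y$. Action $b$ requires $Y>0$, subtracts $1$ from $Y$, and adds $1$ to $X$. Exactly one action is applicable in each non-goal state. Read as a QNP the problem has no solution, as both variables go up and down in the loop. With drift $0.1$, each $a$ is followed by at most six $b$'s, and a full round changes $X$ by at most $-8+6+0.7<0$, so the problem is solved. With drift $0.2$ there can be seven $b$'s, a round can add $-8+7+1.6>0$ to $X$, and the problem is not solved.
\end{example}

\section{Counting with Imprecise Amounts}

We first consider noise that affects a variable only when an action changes it.

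\begin{theorem}[Imprecision]\label{thm:imprecise}
Fix an integer $K\ge1$. Consider problems without drift where all the variables start at zero and each $D(a,X)$ is $[1,K]$, $[-K,-1]$ or $\{0\}$. No algorithm separates those that are solvable from those that remain unsolvable when all the non-zero amounts are exactly $\pm1$.
\end{theorem}
\begin{proof}
We write a program over increments, decrements and zero tests. Its control is stored in propositional variables, so there is no choice of actions. Scratch variables are emptied after use. Let $A=2K^2$.

To \emph{move} $X$ into one or two empty variables, decrement $X$ until it is zero, incrementing each target $K$ times per iteration. If $X=x\ge1$, there are between $x/K$ and $2x$ iterations, so each target ends in $[x,Ax]$. Moving a variable away with $2K$ increments per iteration, and then back with $K$, multiplies it by a factor in $[2,2A^2]$. Call this \emph{doubling}.

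The routine $\mathrm{Exp}(X)$ increments an empty variable $Z$ once, decrements $X$ to zero while doubling $Z$ $K$ times per iteration, and moves $Z$ into $X$. It maps $x\ge1$ into $[2^x,2^{\kappa x}]$, for an integer $\kappa\ge1$ that depends only on $K$.

Put $\Lambda=\kappa A^2$, $t_0=4\Lambda^2$ and $t_{n+1}=2^{t_n}$. Say that $x$ \emph{encodes} $n$ if $t_n\le x\le t_{n+1}/(2\Lambda)$. If such a value is multiplied by a factor in $[1,A^2]$ and then passed to $\mathrm{Exp}$, the result lies between $t_{n+1}$ and
\[
2^{t_{n+1}/2}=\sqrt{t_{n+2}}\le t_{n+2}/(2\Lambda),
\]
and hence encodes $n+1$. Incrementing an empty variable $t_0$ times encodes $0$.

If $x$ encodes a smaller number than $y$, then $y\ge2\Lambda x$. Two variables that encode different numbers can therefore be compared. Move each into two scratch variables, move one copy of each back, and decrement the two remaining copies together. The copy of $x$ vanishes within $2Ax$ steps, while that of $y$ needs at least $y/K>2Ax$. The original variables have been multiplied by factors in $[1,A^2]$.

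Represent the counters $c_1,c_2$ of a two-counter machine by variables $X_0,X_1,X_2$ that encode $n+1$, $n+2c_1$ and $n+2c_2$, for some $n$. Then $c_i=0$ is tested by comparing $X_i$ with $X_0$. After the test, if any, an instruction that adds $u_i\in\{-1,0,1\}$ to $c_i$ applies $\mathrm{Exp}$ three times to $X_0$ and $3+2u_i$ times to $X_i$, for $i=1,2$. Every trajectory thus simulates the machine correctly. Let acceptance be the goal and rejection a dead end. The claim follows because the accepting and the rejecting machines are recursively inseparable.
\end{proof}

The routine $\mathrm{Exp}$ needs $X$ to hold still while a much larger variable is being moved. Drift takes this away. The next three sections show that no other routine can replace it.

\section{Systems and Runs}

It is convenient to abstract from actions and policies. All norms are maximum norms.

\begin{definition}[System]
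A \emph{system} $\Sigma$ has finitely many nodes, $k$ \emph{tested} coordinates, $m$ \emph{free} coordinates, a set $Z(q)$ of tested coordinates for each node $q$, and a set of \emph{steps} $(q,v,q')$ with $v\in\mathbb R^{k+m}$ and $\norm v\le M$. The bound $M\ge1$ is the \emph{speed}. A \emph{configuration} is a pair $(q,x)$ where the tested coordinates of $x$ are non-negative and those in $Z(q)$ are zero. A \emph{run} is a sequence of configurations $(q_t,x_t)$ such that each $(q_t,x_{t+1}-x_t,q_{t+1})$ is a step. The system $\Sigma^\delta$ has the steps $(q,v+e,q')$ for $(q,v,q')$ in $\Sigma$ and $\norm e\le\delta$.
\end{definition}

The \emph{length} of a run is its number of steps, and its \emph{displacement} is the total change of the free coordinates. Translating the free coordinates of a run gives a run. For a tested coordinate $i$, the system $\Sigma|i$ is obtained by deleting the nodes with $i\in Z(q)$ and declaring $i$ free. A run of $\Sigma$ on which coordinate $i$ stays positive is a run of $\Sigma|i$. A run of $(\Sigma|i)^\delta$ on which it stays non-negative is a run of $\Sigma^\delta$.

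A problem, a policy $\pi$ and a drift $\eta$ determine a system $\Sigma_\eta$. Its nodes are the boolean states, its tested coordinates are the numerical variables, and $Z(\bar s)$ contains those that are zero in $\bar s$. There is a step $(\bar s,s'-s,\bar s')$ for each one-step $\pi$-trajectory $s,s'$ with drift $\eta$. Every $\pi$-trajectory with drift $\eta$ is a run of $\Sigma_\eta$, and there is an approximate converse.

\begin{lemma}\label{lem:translate}
Take a run of $\Sigma_\eta^\delta$, with $\delta>0$, and at each time $t$ add $\delta$ to the coordinates outside $Z(q_t)$. The result is a $\pi$-trajectory with drift $\eta+2\delta$. If the first configuration is already a state with boolean state $q_0$, it may be left unchanged.
\end{lemma}
\begin{proof}
After the additions, $Z(q_t)$ is exactly the set of variables that are zero at time $t$. Fix a step and a variable, with values $y,y'$. There is a transition with drift $\eta$ between the same boolean states in which the variable goes from $x$ to $x'=\max(0,x+v+e)$, and $y'-y=x'-x+e'$ with $|e'|\le2\delta$. If $x=x'=0$, then $y=y'=0$ and the same $v,e$ serve. Otherwise $x>0$ or $v>0$, so drift is allowed at $y$. If $x'>0$, then $y'=y+v+(e+e')$. If $x'=0$, then $y+v+(e+e')\le y-x+e'=y'=0$.
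\end{proof}

A large coordinate needs a long time to reach zero, and drift can use this time to correct a small relative error.

\begin{lemma}\label{lem:adjust}
Let $0<\delta\le1$, and let $\rho$ be a run of $\Sigma$ from $(q,x)$, of length $\ell\ge1$, whose steps have norm at most $U$. Let $(q,y)$ be a configuration with the same free coordinates such that, for each tested $i$,
\[
|y_i-x_i|\le\delta\qquad\text{or}\qquad|y_i-x_i|\le\delta\min\bigl(\ell,\;x_i/(U+1)\bigr).
\]
Then $\Sigma^\delta$ has a run of length $\ell$ from $(q,y)$ to the last configuration of $\rho$. The last configuration can be replaced in the same way.
\end{lemma}
\begin{proof}
Let $g=|y_i-x_i|$. At time $t$, add $\max(0,g-\delta t)$ to coordinate $i$, with the sign of $y_i-x_i$. This term is zero at time $\ell$. If it is non-zero at a time $t\ge1$, then $t<g/\delta\le x_i/(U+1)$, and the old value is at least $x_i-Ut>x_i/(U+1)\ge g$. Hence $i\notin Z(q_t)$ and the new value is non-negative. For the last configuration, reverse time.
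\end{proof}

\section{Scale Graphs}

In the proof of the rescaling theorem, a run is summarized by the order of magnitude of its largest coordinate together with finitely many proportions. We study these summaries first.

\begin{definition}[Scale Graph]
Let $N,J,m\ge1$ be integers and let $\theta>1$ be rational. A \emph{scale graph} has vertices $(\sigma,n)$, where $\sigma$ is one of at most $N$ \emph{shapes} and the integer $n\ge0$ is the \emph{level}. An edge that leaves level $n$ has \emph{cost} $\theta^n$ and a \emph{weight} in $\mathbb R^m$ of norm at most $\theta^n$. There are two kinds of edges.
\begin{enumerate}[1.]
\item \emph{Ground edges} have one end at level $0$ and the other at level at most $J$.
\item The other edges come from a set of \emph{moves} $(\sigma,\sigma',a,w)$, with $a$ an integer, $|a|<J$ and $\norm w\le1$. A move gives an edge $(\sigma,n)\to(\sigma',n+a+j)$ of weight $\theta^nw$ for every $j\in\{-1,0,1\}$ and every $n$ for which both levels are positive.
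\end{enumerate}
A path is \emph{central} if it uses only ground edges and edges with $j=0$.
\end{definition}

Paths may repeat vertices. The cost and the weight $w(\Pi)$ of a path $\Pi$ are sums over its edges. We write $u\reach u'$ if there is a path from $u$ to $u'$. \emph{Shifting} by $\Delta$ means adding $\Delta$ to the levels. In this section, constants are computable from $N,J,m,\theta$ and the other stated parameters, which are rational. Put
\[
W=3N^2J^3,\qquad L=2W+J,\qquad C_*=N\theta^{L+1}/(\theta-1).
\]
Edges that leave distinct vertices of level at most $n+L$ have total cost at most $C_*\theta^n$.

\subsection{Reachability}

A \emph{walk} is a sequence of moves with matching shapes, each with a choice of $j$. Its \emph{rise} is the sum of the numbers $a+j$. A walk gives a path from any starting level that keeps all its levels positive.

\begin{lemma}\label{lem:walks}
Suppose there is a walk from $\sigma$ to $\sigma'$ with rise $z$.
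\begin{enumerate}[(i)]
\item There is one with rise $z$ whose partial rises lie in $[\min(0,z)-W,\,\max(0,z)+W]$.
\item If $z\ge W$, there is one with any given rise $z'\ge W$. If $z\le-W$, there is one with any given rise $z'\le-W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a shortest walk with rise $z$, and suppose it has a peak above $\max(0,z)+W$. For $y=\max(0,z)+iJ$, $0\le i\le N^2J^2$, consider the last position before the peak and the first after it where the partial rise is at most $y$. Both partial rises lie in $(y-J,y]$. Record their distances to $y$ and the two shapes. Two values $y<y'$ have the same record. The two segments between their positions are closed, with rises $y'-y$ and $y-y'$, and deleting both gives a shorter walk. The lower bound is symmetric.

(ii) Let $z\ge W>NJ$. Splitting the walk into a simple path and simple cycles gives a cycle with rise in $[1,NJ]$. By changing one choice of $j$, we obtain cycles with rises $a$ and $a+1$, $0\le a\le NJ$, through a shape on the walk. Some walk from $\sigma$ to $\sigma'$ visits this shape and has rise at most $2NJ$. Since every integer from $a^2$ on is a sum of $a$'s and $(a+1)$'s, inserting the cycles gives every rise $z'\ge 2NJ+N^2J^2$. The other case is symmetric.
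\end{proof}

\begin{lemma}\label{lem:reach}
In (i)--(iii), let $u\reach u'$, with levels $n$ and $n'$.
\begin{enumerate}[(i)]
\item There is a path from $u$ to $u'$ of cost at most $C_*\theta^{\max(n,n')}$.
\item If $|n-n'|\ge L$, reachability is preserved when the higher end alone is shifted to any level at least $\min(n,n')+L$.
\item If $n,n'\ge L$, reachability is preserved when both ends are shifted by the same amount to levels at least $L$.
\item If $(\sigma,n)$ lies on a central cycle and $n>L$, then all the vertices of shape $\sigma$ and level greater than $L$ reach each other.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $h=\max(n,n')$. Each maximal subpath above level $h+W$ has its ends at levels at most $h+W+J$. By Lemma~\ref{lem:walks}(i), it can be replaced by one with levels in $(h,h+L]$. Then erase all cycles.

(ii) Say $u$ is higher, and let $u''$ be the first vertex on the path with level at most $n'+W+J$. Its level exceeds $W$. The path from $u$ to $u''$ is a walk with rise at most $-W$, and the rise needed from the shifted vertex is also at most $-W$. Lemma~\ref{lem:walks} gives a walk with that rise whose levels stay positive. If $u'$ is higher, use the last vertex of level at most $n+W+J$.

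(iii) If the path avoids level $0$, use Lemma~\ref{lem:walks}(i). Otherwise split it at a vertex of level $0$ and apply (ii) to both parts.

(iv) The edge of the cycle that enters $(\sigma,n)$ comes from a move and has $j=0$. Hence $(\sigma,n)\reach(\sigma,n\pm1)$, and by (iii) the same holds at every level greater than $L$.
\end{proof}

\subsection{Weights}

A cycle at any level can be imitated by repeating a cycle of bounded size.

\begin{lemma}\label{lem:proxy}
For each $\varepsilon>0$ there is a constant $L'$ such that every central simple cycle $\Gamma$ has a \emph{proxy}: a closed path $\Gamma'$ in the same strongly connected component, with cost and levels at most $L'$, such that $\norm{w(\Gamma)-\mu\,w(\Gamma')}\le\varepsilon\,\cost(\Gamma)$ for some $\mu>0$.
\end{lemma}
\begin{proof}
Choose an integer $R\ge1$ with $C_*\theta^{-R}(1+NR\theta^J)\le\varepsilon$. Let $n$ be the top level of $\Gamma$ and put $\Delta=R+L+J-n$. If $\Delta\ge0$, take $\Gamma'=\Gamma$.

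Otherwise keep the at most $NR$ edges that leave levels above $n-R$, and shift them by $\Delta$. Each gap between kept edges has its ends at levels in $(n-R-J,\,n-R+J]$. By Lemma~\ref{lem:reach}(iii) and (i), the shifted ends are joined at cost at most $C_*\theta^{n-R+J+\Delta}$. This defines $\Gamma'$, whose cost and levels are bounded by a constant. The edges that were not kept cost at most $C_*\theta^{n-R}$. With $\mu=\theta^{-\Delta}$, the error is thus at most $C_*\theta^{n-R}(1+NR\theta^J)\le\varepsilon\theta^n\le\varepsilon\,\cost(\Gamma)$. By Lemma~\ref{lem:reach}(iv), a top vertex of $\Gamma$ and its shifted copy reach each other.
\end{proof}

\begin{theorem}[Shifting]\label{thm:shift}
For $\varepsilon,\beta>0$ there is a constant $C$ with the following property. Let $\Pi$ be a central path of cost at most $\tau$, let $\Delta$ be an integer, and let $b\ge1$ satisfy $\min(\tau,\theta^\Delta\tau)\ge Cb$. Suppose each end of $\Pi$, with level $n$, is either \emph{anchored}, meaning $\theta^n\le b$, or \emph{mobile}, meaning $\theta^n\ge\beta\tau$. Shift the mobile ends by $\Delta$. The resulting ends are joined by a path $\Pi'$ with
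\[
\norm{w(\Pi')-\theta^\Delta w(\Pi)}\le\varepsilon\,\theta^\Delta\tau .
\]
\end{theorem}
\begin{proof}
Take $L'$ from Lemma~\ref{lem:proxy} for $\varepsilon/2$. Put $C'=C_*+(m+1)C_*\theta^J+mL'$, and fix an integer $r\ge\max(1/\beta,4C'/\varepsilon)$. The $r$ numbers $h=\lfloor\log_\theta(\tau/r)\rfloor-iJ$, $1\le i\le r$, give disjoint bands of levels $(h,h+J]$. Fix one for which the edges of $\Pi$ that start in the band cost at most $\tau/r$. Mobile ends lie above $h$. For large enough $C$,
\begin{equation}\label{eq:room}
\min(h,\,h+\Delta)\ \ge\ \log_\theta b+L'+L+J .
\end{equation}

Shift by $\Delta$ all the edges that leave levels above $h$. This multiplies their weights by $\theta^\Delta$. Call the maximal subpaths of the remaining edges \emph{valleys}. Each valley, except possibly an initial one, follows an edge that starts in the band. As $\theta^h\le\tau/r$, there are at most $2\tau/(r\theta^h)$ valleys. Each end of a valley is either an anchored end of $\Pi$, which stays in place, or has its level in $(h-J,h+J]$ and must be shifted.

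Consider a valley from $u$ to $u'$. Split it into a simple path, of cost at most $C_*\theta^h$, and simple cycles $\Gamma$, with proxies $\Gamma'$ and factors $\mu_\Gamma$. By Carath\'eodory's theorem for cones,
\[
\sum_\Gamma\mu_\Gamma\,w(\Gamma')=\sum_{j=1}^{p}\nu_j\,w(\Gamma'_j)
\]
for some $p\le m$ of the proxies and some $\nu_j\ge0$. Pick a vertex $g_j$ on $\Gamma'_j$. Each $g_j$ is in the component of a vertex of the valley, so after reordering, $u\reach g_1\reach\cdots\reach g_p\reach u'$. By \eqref{eq:room} and Lemma~\ref{lem:reach}(ii) and (iii), this remains true when the ends that are not anchored are shifted. Join consecutive vertices of this chain at cost at most $C_*\theta^{h+\Delta+J}$ each, and go around each $\Gamma'_j$ exactly $\lfloor\theta^\Delta\nu_j\rfloor$ times.

The weight of the new path differs from $\theta^\Delta$ times that of the valley by at most
\[
\theta^\Delta\bigl(\tfrac\varepsilon2\,\cost(\text{valley})+C'\theta^h\bigr).
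\]
The three terms of $C'$ account for the simple path, the joining paths and the rounding. The sum over all valleys is at most $\theta^\Delta\tau(\varepsilon/2+2C'/r)\le\varepsilon\theta^\Delta\tau$.
\end{proof}

\section{Rescaling Runs}

From now on, a \emph{constant} is a number computable from $k$, $m$, integer bounds on the speed and on the number of nodes, and the other stated parameters. A configuration is \emph{$(B,T)$-separated} if each tested coordinate is at most $B$ or at least $T/B$. It has no coordinates of intermediate size.

\begin{theorem}[Rescaling]\label{thm:rescale}
Let $\Sigma$ be a system and let $0<\delta\le1/2$ be rational.
\begin{enumerate}[(a)]
\item There is a constant $A$ such that, for every run $\rho$ of length $T\ge1$, some run of $\Sigma^\delta$ with the same ends and with length in $[T/2,2T]$ visits an $(A,T)$-separated configuration.
\item For each integer $B\ge1$ there is a constant $C>B^2$ with the following property. Let $\rho$ be a run of length $T$, and let $\lambda>0$ and $b\ge1$ satisfy $\min(T,\lambda T)\ge Cb$. Suppose each end of $\rho$ is $(B,T)$-separated or has all its tested coordinates at most $b$. At both ends, multiply by $\lambda$ the free coordinates and those tested coordinates that are at least $T/B$. The resulting configurations are joined by a run of $\Sigma^\delta$ with length in $[\lambda T/2,2\lambda T]$.
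\end{enumerate}
\end{theorem}

The proof is by induction on the number of tested coordinates. Over a short stretch of the run the largest coordinate cannot reach zero, so it can be declared free. Part (a) then provides configurations of finitely many shapes, and part (b) makes the segments between them available at all scales. The outcome is a scale graph.

\begin{proof}
We prove both parts together, for all systems with $k$ tested coordinates. For $k=0$ the argument does not use the induction hypothesis. In part (a), read $\lambda=B=1$.

\step{Step 0: conventions.}
Add a free coordinate, the \emph{clock}, that each step of $\Sigma$ advances by $1$. Put
\[
\delta_1=\delta/5,\qquad U=M+1,\qquad c=100U,\qquad\gamma=\delta_1/(56c),\qquad\theta=1+\gamma.
\]
All the steps used below have norm at most $U$. In (b), replace $b$ by $Bb$, which only multiplies $C$ by $B$. Each end is then \emph{low}, with all tested coordinates at most $b$, or \emph{high}, that is, $(B,T)$-separated with some tested coordinate at least $T/B$.

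Suppose some tested coordinate $i$ reaches $4UT$ on $\rho$. Then it is at least $3UT$ throughout, and we apply the induction hypothesis to $\Sigma|i$. The new run has length at most $2\lambda T$, so coordinate $i$ stays at or above $\lambda UT$ on it, and both parts follow. We thus assume that all the tested coordinates stay below $4UT$.

Let $A_1$ be the constant of (a) for $k-1$ tested coordinates, one more free coordinate, speed $U$ and $\delta_1$. Let $B_1=2c\max(A_1,B)$, let $C_1>B_1^2$ be the corresponding constant of (b) for $B_1$, and put $H=2cC_1$. We take these to be integers. If $k=0$, take $A_1=1$ and $C_1=B_1^2+1$. We may assume $T\ge H$, by choosing $C\ge H$ in (b), and because (a) is trivial for $T\le A$. The \emph{size} of a configuration is the maximum of $H$ and its tested coordinates.

\step{Step 1: marks and links.}
Cut $\rho$ into consecutive pieces numbered from $0$. A piece that starts at size $h$ has $\lceil h/c\rceil$ steps, except that the last piece may be incomplete. A complete piece has between $h/c$ and $2h/c\le0.08T$ steps, and it changes the size by at most $2\%$.

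Consider each odd-numbered piece that is followed by a complete piece, and let $h$ be its starting size. If $h=H$, mark its first configuration. Otherwise some tested coordinate $i$ equals $h$. Apply (a) to the piece in $\Sigma|i$, substitute the new run for the piece, and mark the separated configuration. The new piece has at most $4h/c$ steps, so no coordinate moves by more than $0.04h$ and coordinate $i$ stays positive. We obtain a run $\rho_1$ of $\Sigma^{\delta_1}$ with the ends of $\rho$ and with length in $[T/2,2T]$.

The marks cut $\rho_1$ into \emph{links}. A link contains an unchanged complete piece and lies within four consecutive pieces. If it starts at size $h$, its length $\ell$ therefore satisfies
\begin{equation}\label{eq:link}
h/(2c)\ \le\ \ell\ \le\ 20h/c\ =\ h/(5U),
\end{equation}
and no coordinate moves by more than $h/5$ along it.

In (a), set aside the first and last links. In (b), set aside the link at each low end, and count each high end as a mark. From now on, links are the remaining ones. A mark is \emph{wide} if its size $h$ is at least $2H$. A wide mark is $(B_1,h)$-separated: this follows from the use of (a) above or, for a high end, from $h\le4UT$. The tested coordinates of a wide mark that exceed $B_1$ are called \emph{large}. All other tested coordinates of marks are \emph{small}.

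\step{Step 2: the scale graph.}
The \emph{level} of a mark of size $h$ is $n=\lfloor\log_\theta(h/H)\rfloor$ if the mark is wide, and $0$ otherwise. In both cases $H\theta^n\le h\le2H\theta^n$. Its \emph{shape} records its node, an interval $[j\gamma,(j+1)\gamma]$ with integer $j$ containing each small coordinate, and the integer
\[
a_i=\lfloor\log_\theta(x_i/H)\rfloor-n\ \in\ [-1-\log_\theta B_1,\,0]
\]
for each large coordinate $x_i$. The number of shapes is bounded by a constant $N$. The \emph{cell} of $(\sigma,n)$ consists of the configurations at the node of $\sigma$ whose small coordinates lie in the recorded intervals and whose large coordinates lie in $[H\theta^{n+a_i},H\theta^{n+a_i+2}]$. Cells ignore the free coordinates, and they are non-empty.

Consider a link with displacement $d$ from a mark with shape and level $(\sigma,n_0)$ to one with $(\sigma',n_0+a)$. If both marks are wide, it contributes the move $(\sigma,\sigma',a,\,d/(H\theta^{n_0}))$. Otherwise it contributes a ground edge of weight $d/H$. By \eqref{eq:link}, this defines a scale graph with $J=\lceil\log_\theta3\rceil+2$. The links form a central path $\Pi$ in it, where a link of length $\ell$ has cost between $\ell/H$ and $2c\ell/H$.

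\step{Step 3: paths give runs.}
We claim that for every edge, any configuration in its first cell is joined to any configuration in its second cell by a run of $\Sigma^{4\delta_1}$ whose displacement is $H$ times the weight.

Let the edge come from a link of length $\ell$ that starts at size $h$ and level $n_0$. For a ground edge, keep the link as it is and put $\alpha=1$. Otherwise let the edge leave level $n$, and put $\alpha=\theta^{n-n_0}$. Some tested coordinate $i$ equals $h$ at the start of the link, which is thus a run of $\Sigma^{\delta_1}|i$. By \eqref{eq:link}, both $\ell$ and $\alpha\ell$ are at least $H/(2c)=C_1>B_1^2$. Both marks are $(B_1,\ell)$-separated, and their large coordinates are exactly those that are at least $\ell/B_1$. By (b), we can multiply the large coordinates and the displacement by $\alpha$. The new run has at most $2\alpha\ell$ steps, so coordinate $i$ stays above $\alpha h/2$, and it is a run of $\Sigma^{2\delta_1}$.

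In either case the run has the right displacement and at least $\alpha h/(4c)$ steps. At each of its ends, a small coordinate is within $\gamma$ of the prescribed value. A large coordinate $x\le2\alpha h$ is within $(\theta^3-1)x\le7\gamma x=\delta_1x/(8c)$ of it, for each choice of $j$. Applying Lemma~\ref{lem:adjust} with $\delta_1$ at both ends proves the claim. By concatenation, the claim extends to non-empty paths.

\step{Step 4: correcting the displacement.}
It is enough to find a suitable run of $\Sigma^{4\delta_1}$ whose displacement is within $\delta_1\lambda T/4$ of the required one. Its clock advances by at least $3\lambda T/4$ at a rate of at most $3/2$, so it has at least $\lambda T/2$ steps. Spreading the error evenly over them gives a run of $\Sigma^\delta$ with the exact displacement. The clock now advances by $\lambda T$ at a rate of at least $1/2$, so the length is at most $2\lambda T$.

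\step{Step 5: part (a).}
Let $A_2=8C_*/\delta_1$. A mark of size at least $T/A_2$ is $(A,T)$-separated for $A\ge\max(2H,A_2B_1)$, and if there is one, $\rho_1$ is the required run. Otherwise every level $n$ on $\Pi$ has $\theta^n\le T/(HA_2)$, and the links have total length at least $T/4$. Then $\cost(\Pi)\ge T/(4H)>C_*T/(HA_2)$, so $\Pi$ repeats a vertex. By Lemma~\ref{lem:reach}(iv) and (i), we can insert there a round trip, possibly empty, to a vertex of level at most $L+1$. Its cost is at most $2C_*T/(HA_2)=\delta_1T/(4H)$. Apply Step~3 with the original marks at the two ends, put back the links set aside, and apply Step~4. The run visits a cell of level at most $L+1$, where all tested coordinates are at most $3H\theta^{L+3}$. Choose $A$ at least this large.

\step{Step 6: part (b).}
The cost of $\Pi$ is at most $\tau=4cT/H$. The mark next to a low end has $\theta^n\le2b$. If $C\ge2BH$, a high end is wide, its large coordinates are those at least $T/B$, and it has $\theta^n\ge\tau/(8cB)$. Let $\Delta=\lfloor\log_\theta\lambda\rfloor$. For large enough $C$, Theorem~\ref{thm:shift} applies with $\varepsilon=\gamma$, $\beta=1/(8cB)$ and $2b$ in place of $b$, and gives a path $\Pi'$.

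When its large coordinates are multiplied by $\lambda$, a high end falls in the cell of the shifted vertex. So we can apply Step~3 to $\Pi'$ and put back the links set aside, whose displacements add up to at most $Hb$ in norm. The total displacement differs from the required one by at most
\[
H\gamma\theta^\Delta\tau+H(\lambda-\theta^\Delta)\tau+(1+\lambda)Hb\ \le\ 8c\gamma\lambda T+2H\lambda T/C\ \le\ \delta_1\lambda T/4,
\]
provided $C\ge20H/\delta_1$. Read on the clock, this bound also shows that $\Pi'$ is non-empty. Step~4 completes the proof.
\end{proof}

\section{Termination and Decidability}

Fix a problem $P$, rationals $0\le\eta<\eta'$, and an integer $M\ge1$ that bounds the change of a variable in one step with drift $\eta'$. For a policy $\pi$, we extend $\Sigma_\eta$ to a system $\Sigma_\eta^+$ with two new nodes, both with $Z=\emptyset$. The node \emph{load} has a self-loop for each vector in $[0,1]^V$ and a null step to the initial boolean state. The node \emph{unload} is entered by a null step from any boolean state and has a self-loop for each vector in $[-1,0]^V$. Two free coordinates count the self-loops at \emph{load} and the \emph{policy steps}, namely those of $\Sigma_\eta$. On a run of $(\Sigma_\eta^+)^\delta$ of length $T$, these coordinates differ from the true counts by at most $\delta T$.

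\begin{theorem}[Linear Time]\label{thm:linear}
There is a number $C\ge1$, computable from $P$, $\eta$ and $\eta'$, such that for every policy $\pi$ and state $s$: if some $\pi$-trajectory with drift $\eta$ from $s$ has at least $C(1+\norm s)$ steps, then some $\pi$-trajectory with drift $\eta'$ from $s$ is infinite.
\end{theorem}
\begin{proof}
Let $\delta=\min\bigl((\eta'-\eta)/4,\;1/(4M+12)\bigr)$, and let $C$ be the constant of Theorem~\ref{thm:rescale}(b) for $\Sigma_\eta^+$, $\delta$ and $B=1$. Put $b=1+\norm s$, and take a trajectory from $s$ with $\ell\ge Cb$ steps. Unloading extends it to a run of length $T\le(M+3)\ell$ that ends with all tested coordinates at zero.

For each $\lambda\ge1$, the theorem gives a run from $s$ of length at most $2\lambda T$ with at least $\lambda\ell-2\delta\lambda T\ge\lambda\ell/2$ policy steps. Hence $\Sigma_\eta^\delta$ has arbitrarily long runs from $s$. Their $t$-th configurations lie in a compact set for each $t$, so a diagonal subsequence converges to an infinite sequence of configurations. Its steps are limits of steps of $\Sigma_\eta^\delta$, and so it is a run of $\Sigma_\eta^{2\delta}$. By Lemma~\ref{lem:translate}, it yields an infinite trajectory from $s$ with drift $\eta+4\delta\le\eta'$.
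\end{proof}

\begin{example}
A policy that takes quadratic time without drift, such as one that multiplies two variables by repeated addition, has an infinite trajectory under every positive drift. This holds regardless of how many auxiliary variables it uses to detect or repair errors.
\end{example}

\begin{theorem}[Approximate Decidability]\label{thm:decide}
There is an algorithm that, given a numerical problem $P$ and rationals $0\le\eta<\eta'$, either returns a policy that solves $P$ with drift $\eta$, or correctly reports that no policy solves $P$ with drift $\eta'$.
\end{theorem}
\begin{proof}
Let $\eta''=(\eta+\eta')/2$, and take $C$ from Theorem~\ref{thm:linear} for $\eta''$ and $\eta'$. A \emph{witness} against $\pi$ is a $\pi$-trajectory with drift $\eta''$ from an initial state $s_0$ that reaches a dead end or has at least $C(1+\norm{s_0})$ steps. A policy with a witness does not solve $P$ with drift $\eta'$. Put
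\[
\delta=\min\Bigl(\frac{\eta''-\eta}2,\ \frac1{16C(M+2)}\Bigr),\qquad T'=\max\bigl(C_0,\ 8C(M+2)\bigr),
\]
where $C_0$ is the constant of Theorem~\ref{thm:rescale}(b) for $\Sigma_\eta^+$, $\delta$ and $B=1$. We claim that a policy that does not solve $P$ with drift $\eta$ has a witness of at most $2T'$ steps.

Suppose first that a dead end is reachable. Restrict $\Sigma_\eta^+$ so that \emph{unload} is entered only from dead ends. Loading, following the trajectory and unloading gives a run of some length $T$ with all tested coordinates zero at both ends. If $T\le T'$, the trajectory is already short. Otherwise rescale the run with $b=1$ and $\lambda=T'/T$. The new run has at most $2T'$ steps and still passes from the initial boolean state to a dead end. Lemma~\ref{lem:translate} turns that part into a witness.

Suppose next that there is an infinite trajectory. Load, follow it for $\ell$ steps, and unload. For large $\ell$, the length $T$ of this run satisfies $T'\le T\le(M+2)\ell$, and loading takes at most $\delta T$ steps. Rescale with $b=1$ and $\lambda=T'/T$. The new run has at most $3\delta T'$ self-loops at \emph{load}, and between $T'/(M+2)-2\delta T'$ and $2T'$ policy steps. Lemma~\ref{lem:translate} turns the latter into a trajectory from an initial state with $1+\norm{s_0}\le6\delta T'+4$. This is a witness because
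\[
\frac{T'}{M+2}-2\delta T'-6C\delta T'\ \ge\ \frac{T'}{2(M+2)}\ \ge\ 4C .
\]

There are finitely many policies, and the existence of a witness with at most $2T'$ steps is a sentence of linear real arithmetic, which is decidable. Return a policy that has no such witness if there is one, and report failure otherwise.
\end{proof}

Define the \emph{tolerance} of $P$ as the supremum of the $\eta\in[0,1]$ with which $P$ is solvable, or $0$ if there is none. Running the algorithm on consecutive points of a fine grid computes the tolerance to any given precision. Theorem~\ref{thm:imprecise} shows that there is no analogous algorithm for the tolerated imprecision of the amounts.

\section{Memory and Faulty Counter Machines}

Linear time limits the computations that halt. A machine might instead run forever and keep its result in its configuration. Part (a) of the rescaling theorem limits this as well.

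\begin{theorem}[Bounded Memory]\label{thm:memory}
Let $\Sigma$ be a system without free coordinates and let $0<\delta\le1$ be rational. There is a constant $N_0$ such that any list of $N_0+1$ infinite runs of $\Sigma$ contains two, $\rho$ and $\rho'$, for which some run of $\Sigma^\delta$ starts where $\rho$ starts and ends with a suffix of $\rho'$.
\end{theorem}
\begin{proof}
Let $U=M+1$, and let the integer $T\ge1$ bound all the initial coordinates. Apply Theorem~\ref{thm:rescale}(a), with $\delta/2$, to the first $T$ steps of each run. Each modified run visits an $(A,T)$-separated configuration with coordinates at most $(2U+1)T$. Cover $[0,A]$ by intervals of length $\delta/2$, and $[T/A,(2U+1)T]$ by intervals whose endpoints have ratio $1+\delta/(4U+2)$. The number of intervals does not depend on $T$. Let $N_0$ be the number of ways to choose a node and an interval for each coordinate.

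Two of the separated configurations agree in all these choices. Follow the first modified run up to its separated configuration. By Lemma~\ref{lem:adjust}, applied with $\delta/2$ to the $T$ steps that follow the other one, we can continue into the second run.
\end{proof}

A \emph{counter machine} has finitely many states and $k\ge1$ counters that hold natural numbers. A total transition function maps the state and the set of zero counters to a new state and a change in $\{-1,0,1\}$ for each counter, never decrementing a zero. A \emph{fault} after a transition may alter the state and change counters by $\pm1$. An \emph{$\epsilon$-noisy run} is a random computation whose set $\Phi$ of faulty steps satisfies $\Pr[S\subseteq\Phi]\le\epsilon^{|S|}$ for every finite $S$.

Fix any \emph{decoder} $g$ from configurations to messages, not necessarily computable. A configuration \emph{carries} the message $\mu$ if, in every $\epsilon$-noisy run from it and for all sufficiently large $t$, the configuration at time $t$ decodes to $\mu$ with probability greater than $1/2$.

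\begin{theorem}[Faulty Counter Machines]\label{thm:faults}
For every counter machine and rational $0<\epsilon<1$ there is a number $N_0$, computable from them, such that for every decoder:
\begin{enumerate}[1.]
\item at most $N_0$ different messages are carried by configurations, and
\item no computable map from Turing machines to configurations sends each machine that halts with output $0$ or $1$ to a configuration that carries this output.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p=\lceil1/\epsilon\rceil$, $r=(k+1)p$, $\delta=1/r$ and $\Theta=2r+2$. Divide time into blocks of $p$ steps, assigned to the counters in turn. Choose one \emph{opportunity} in each block, uniformly and independently. A computation whose faults occur only at opportunities is $\epsilon$-noisy, and any $r$ consecutive steps contain an opportunity for each counter.

Say that $x$ can be \emph{diverted} to $x'$ if there are times $t,t'$ and a rule for using the opportunities such that, wherever they fall, the configuration at time $t$ from $x$ is the fault-free configuration at time $t'$ from $x'$. In that case $x$ and $x'$ cannot carry different messages, since both computations can continue without faults. The relation is recursively enumerable. We show that in any list of $N_0+1$ configurations, one can be diverted to another.

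Define a system $\Sigma$ whose nodes record the state and the capped values $\min(x_i,\Theta)$, and whose tested coordinates are the excesses $\max(0,x_i-\Theta)$. The set $Z(q)$ contains the counters with capped value below $\Theta$, and the steps are those induced by the transitions of the machine. Take $N_0$ from Theorem~\ref{thm:memory}. For two configurations $x,x'$ in the list, there is a run of $\Sigma^\delta$ from $x$ that ends with a suffix of the fault-free run from $x'$. Let $\xi_i(t)$ be the capped value plus the excess of counter $i$ on this run. At each step, $\xi_i$ changes as the machine prescribes, up to an error of at most $\delta$. It is an integer whenever $\xi_i\le\Theta$, so the error is zero between two such values.

We make the machine follow this run. Let $x_i(t)$ be the actual counter, and call $\xi_i-x_i$ its \emph{lag}. At each opportunity for counter $i$, move it one unit towards $\xi_i$ if the lag is at least $1$ in absolute value.\footnote{If a fault replaces the transition instead of following it, let each of a fixed number of initial opportunities be a step that keeps the state and makes only the correction, if any. This delays the run by a fixed amount.} As long as the machine takes the same transitions as the run, the lag is below $1$ in absolute value after each such opportunity, and below $2$ at all times.

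If $\xi_i(t)>2$, it follows that $x_i(t)>0$. If $\xi_i(t)\le2$, then $\xi_i\le\Theta$ during the last $r$ steps, or since the start if $t<r$. Over that period the lag is an integer and receives no error, so it is zero at time $t$. The machine thus sees the same zero counters as the run, and by induction it takes the same transitions forever. Once the run has joined the fault-free run from $x'$, all the lags vanish within $r$ steps. Hence $x$ can be diverted to $x'$, which proves the first claim.

Suppose the map in the second claim exists. By the recursion theorem, there are Turing machines $\mathcal T_0,\dots,\mathcal T_{N_0}$ that behave as follows. Each computes the configurations $x^0,\dots,x^{N_0}$ assigned to all of them, and runs the same search for a pair $i\ne j$ such that $x^i$ can be diverted to $x^j$. The search succeeds. Then $\mathcal T_i$ outputs $1$ and the others output $0$. So $x^i$ and $x^j$ carry different messages, a contradiction.
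\end{proof}

\section{Related Work}

QNPs are due to Srivastava et al.\ (2011), and our syntax and policies follow Bonet and Geffner (2020). Srivastava et al.\ (2015) compare plans with loops under deterministic and non-deterministic semantics. The decidability of numerical planning has mostly been studied by restricting the syntax (Helmert, 2002; Gnad et al., 2023). Here the syntax includes counter machines, and it is the notion of solution that changes. Our model and QNPs are incomparable: QNPs allow unbounded changes, but assume that a variable keeps its value while no action changes it.

The idea that perturbations make verification decidable appears in work on hybrid systems (Fr\"anzle, 1999; Asarin \& Bouajjani, 2001), and the form of Theorem~\ref{thm:decide} resembles the $\delta$-decision procedures of Gao et al.\ (2012). Maass and Orponen (1998) show that noise reduces analog networks to finite automata. These arguments use bounded domains. Counters are unbounded, and no finite grid captures the drifting system, since its variables can have arbitrarily different orders of magnitude.

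Other models of unreliable storage retain much more power. For lossy counter machines, termination from all initial values is undecidable (Mayr, 2003), and termination from a given configuration is Ackermann-hard (Schnoebelen, 2010). Channel machines with insertion errors have a non-elementary termination problem (Bouyer et al., 2008). Letting a simulation become more reliable as it proceeds, as in Theorem~\ref{thm:imprecise}, has a precedent in stochastic reaction networks (Soloveichik et al., 2008). Cellular automata (G\'acs, 2001) and one-tape Turing machines (\c{C}apuni \& G\'acs, 2021) can compute under faults of constant probability. The latter paper raises the question for counter machines and anticipates a negative answer. We know of no earlier proof.

Two ingredients of the proof are classical. Induction on the number of counters by releasing a large one goes back to Rackoff (1978), and Lemma~\ref{lem:walks}(i) is the usual hill-cutting argument for one-counter automata (Valiant \& Paterson, 1975). Separating large and small coordinates is also standard for random walks in an orthant (Fayolle et al., 1995) and for fluid limits of queueing networks (Dai, 1995), where exact stability is undecidable in general (Gamarnik, 2002). Theorem~\ref{thm:rescale} adds that, with a little drift, behavior seen at one large scale can be reproduced at every large scale, with computable thresholds.

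\section{Conclusions}

QNPs are decidable because their variables cannot count. We have shown that imprecise amounts do not have this effect, while an arbitrarily small drift does, even when the amounts are specified exactly. For problems with zero tests, bounded effects and memoryless policies, the tolerated drift is computable, and tolerant policies run in linear time. Counter machines retain only boundedly many messages when they must resist all $\epsilon$-noisy runs.

Several questions remain. Our constants grow by at least one exponential per variable, so the algorithm is not practical and the true complexity is open. We do not know whether solvability with one given positive drift, without a gap, is decidable, or whether Theorem~\ref{thm:decide} extends to policies that observe the numerical values. Finally, the proof of Theorem~\ref{thm:faults} relies on faults being available in every block of steps, and the case of independent faults remains open.

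\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Asarin, E., \& Bouajjani, A. (2001). Perturbed Turing machines and hybrid systems. In \emph{Proc.\ LICS}.

Bonet, B., \& Geffner, H. (2020). Qualitative numerical planning: Reductions and complexity. \emph{Journal of Artificial Intelligence Research}, 69, 923--961.

Bouyer, P., Markey, N., Ouaknine, J., Schnoebelen, P., \& Worrell, J. (2008). On termination for faulty channel machines. In \emph{Proc.\ STACS}.

\c{C}apuni, I., \& G\'acs, P. (2021). A reliable Turing machine. arXiv:2112.02152.

Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models. \emph{Annals of Applied Probability}, 5.

Fayolle, G., Malyshev, V. A., \& Menshikov, M. V. (1995). \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press.

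Fr\"anzle, M. (1999). Analysis of hybrid systems: An ounce of realism can save an infinity of states. In \emph{Proc.\ CSL}.

G\'acs, P. (2001). Reliable cellular automata with self-organization. \emph{Journal of Statistical Physics}, 103.

Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Mathematics of Operations Research}, 27.

Gao, S., Avigad, J., \& Clarke, E. M. (2012). Delta-decidability over the reals. In \emph{Proc.\ LICS}.

Gnad, D., Helmert, M., Jonsson, P., \& Shleyfman, A. (2023). Planning over integers: Compilations and undecidability. In \emph{Proc.\ ICAPS}.

Helmert, M. (2002). Decidability and undecidability results for planning with numerical state variables. In \emph{Proc.\ AIPS}.

Maass, W., \& Orponen, P. (1998). On the effect of analog noise in discrete-time analog computations. \emph{Neural Computation}, 10.

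Mayr, R. (2003). Undecidable problems in unreliable computations. \emph{Theoretical Computer Science}, 297.

Minsky, M. (1967). \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

Rackoff, C. (1978). The covering and boundedness problems for vector addition systems. \emph{Theoretical Computer Science}, 6.

Schnoebelen, P. (2010). Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In \emph{Proc.\ MF\/CS}.

Soloveichik, D., Cook, M., Winfree, E., \& Bruck, J. (2008). Computation with finite stochastic chemical reaction networks. \emph{Natural Computing}, 7.

Srivastava, S., Zilberstein, S., Gupta, A., Abbeel, P., \& Russell, S. (2015). Tractability of planning with loops. In \emph{Proc.\ AAAI}.

Srivastava, S., Zilberstein, S., Immerman, N., \& Geffner, H. (2011). Qualitative numeric planning. In \emph{Proc.\ AAAI}.

Valiant, L. G., \& Paterson, M. S. (1975). Deterministic one-counter automata. \emph{Journal of Computer and System Sciences}, 10.

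\endgroup
\end{document}
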